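# A Lower Bound for the Biggs–Andrews Acceleration in Constrained Image Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extrapolation of Biggs and Andrews is a widely used acceleration of the expectation maximization (EM) method. It was the only scheme that kept pace with the scaled gradient projection (SGP) method in the experiments of Bonettini, Zanella and Zanni. We prove that, in exact arithmetic, its worst-case gain over EM is at most a constant factor. Let $\mu$ be the minimum squared modulus of the transfer function of any given blur. For every $n$ with $n\mu\le c_0$, an absolute constant, and every sufficiently large periodic grid, there is a positive low-contrast object with noise-free data for which $n$ iterations from the flat image leave a fixed fraction of the initial error. On such problems, a fixed error reduction takes $O(n)$ iterations of EM, and $O(1)$ iterations of SGP if its steplength and scaling bounds are wide enough. We also show that the extrapolated method converges locally at nondegenerate solutions, but can fail to converge to the solution of a strictly convex $4\times4$ problem, even if its positivity truncation never acts.

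AMS classification scheme numbers: 65K10, 65F22, 65B99, 68U10

**Keywords** Image deblurring, Richardson–Lucy method, vector extrapolation, lower bounds, persistent random walks.

## 1. Introduction

Given a blurring matrix $A$, data $b\in\mathbb R^N$ and a background level $bg\ge0$, maximum likelihood deblurring under Poisson noise leads to the problem

$$\min_{x\ge0}\ J(x)=\mathrm{KL}(b,\,Ax+bg\,\mathbf 1),\qquad \mathrm{KL}(u,v)=\sum_i\Big(u_i\log\frac{u_i}{v_i}-u_i+v_i\Big),\tag{1}$$

where $\mathbf 1$ is the vector of ones. The flux constraint $\sum_ix_i=c$, with $c=\sum_i(b_i-bg)$, is sometimes added. The classical solver for (1) is the EM, or Richardson–Lucy, iteration [2, 3, 4], which is cheap but slow.

Bonettini, Zanella and Zanni [1] introduced SGP as a faster alternative and proved that its accumulation points are stationary; see [5] for later refinements. In their tests SGP clearly beat every competitor except one: the extrapolated EM method of Biggs and Andrews (BA) [6], used by the MATLAB function *deconvlucy*. They judged the two methods comparable, and observed that they knew of no convergence proof for BA.

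Their data suggest that BA achieves the square-root speed-up of optimal first-order methods. In the five tests of [1, Table 5] in which EM reaches its best reconstruction, the iteration count of BA is between 1.7 and 2.3 times the square root of that of EM. It is therefore natural to ask whether the convergence theorem of [1] extends to BA, and whether the tie between BA and SGP holds in general. Both answers are negative.

The main result, Theorem 3.1, is a lower bound. If the transfer function of the blur is small enough somewhere, then on large grids BA fails to reduce the error substantially in $n$ iterations for a suitable noise-free, low-contrast object depending on $n$. Theorem 4.1 gives the following iteration counts for a fixed small error reduction on these problems.

| Method | Iterations |
|---|---|
| EM | $O(n)$ |
| BA | $\Theta(n)$ |
| EM with prescribed extrapolation weights $(k-1)/(k+1)$ | $O(\sqrt n)$ |
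| SGP with the rules of [1], if $\alpha_{min}\le2n\le\alpha_{max}$ and $L\ge1+bg$ | $O(1)$ |

Thus the empirical tie in [1] can be improved to an unbounded separation. As for convergence, Theorem 2.1 proves it near a nondegenerate solution, and Theorem 2.2 shows that it fails globally.

BA has the form of Nesterov's method [7], with weights computed from past corrections. For prescribed weights and linear ill-posed problems, accelerated rates were proved by Neubauer [8] and Kindermann [9]. Weights given by ratios of gradient norms have been studied experimentally, together with restarts, in [10]. The known non-acceleration theorems for the heavy-ball method [11, 12] concern predetermined coefficients and need nonquadratic objectives. Our obstruction is present in the quadratic limit, where prescribed weights do accelerate, and is caused by the rule that selects the weights. We know of no earlier lower bound for BA beyond the general square-root bounds for Krylov methods.

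The proof starts from the factorization of the residual polynomials in [9, Theorem 2]. We interpret one factor through the persistent random walk of Goldstein [13] and Kac [14]. The new step is to count the reversals of the difference of two such walks, which bounds the total damping that the BA rule can produce.

Section 2 states the algorithm and settles its convergence. Section 3 proves the lower bound, section 4 compares BA with the other methods, and section 5 concludes.

## 2. The algorithm and its convergence

### 2.1. Definitions and basic properties

Images are defined on a periodic $m\times m$ grid, $N=m^2$, and $\|\cdot\|$ is the 2-norm. A *point spread function* (PSF) is a nonnegative sequence $h$ on $\mathbb Z^2$ with unit sum. We put

$$\hat h(\zeta)=\sum_jh_je^{-ij\cdot\zeta},\qquad\mu(h)=\min_\zeta|\hat h(\zeta)|^2 .$$

The matrix $A$ is the periodic convolution with $h$. Hence $A\mathbf 1=A^T\mathbf 1=\mathbf 1$, and the eigenvalues of $A^TA$ are the numbers $|\hat h(2\pi j/m)|^2$.

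We assume $b>0$. With $X=\mathrm{diag}(x)$ and componentwise division, the EM map is

$$\psi(x)=XA^T\frac{b}{Ax+bg\,\mathbf 1}=x-X\nabla J(x).\tag{2}$$

The data are *exact* for an object $x_*$ if $b=Ax_*+bg\,\mathbf 1$. In that case $J(x_*)=0$ and $x_*$ solves (1), with or without the flux constraint. The *flat image* is $(c/N)\mathbf 1$, the starting point used in [1].

### 2.2. The BA method

We consider the iteration of *deconvlucy* in exact arithmetic, without its optional damping and weighting.

**Algorithm BA**

Choose $x^{(0)}>0$ and put $x^{(-1)}=x^{(0)}$. For $k=0,1,2,\dots$:

STEP 1. Weight: if $k\le1$ or $g^{(k-2)}=0$, set $a_k=0$. Otherwise set
$$a_k=\max\Big\{0,\min\Big\{1,\frac{g^{(k-1)T}g^{(k-2)}}{\|g^{(k-2)}\|^2}\Big\}\Big\}.$$

STEP 2. Prediction: $p^{(k)}=x^{(k)}+a_k(x^{(k)}-x^{(k-1)})$.

STEP 3. Truncation: $y^{(k)}=\max\{p^{(k)},0\}$.

STEP 4. Correction: $x^{(k+1)}=\psi(y^{(k)})$ and $g^{(k)}=x^{(k+1)}-y^{(k)}$.

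As is well known for EM itself, zeros are permanent. If $p_j^{(k)}\le0$, then $x_j^{(k+1)}=0$, so $p_j^{(k+1)}\le0$, and so on.

### 2.3. A convergence analysis for BA

Local convergence follows by linearization, as for other inertial methods [15]. The next lemma provides a norm that works for all weights at once.

**Lemma 2.1** *Let $t,a\in[0,1]$ and $\xi,v\in\mathbb R$, and put $\xi'=t(\xi+av)$, $v'=\xi'-\xi$. Then*
$$(1-t)\xi'^2+tv'^2\le t\big((1-t)\xi^2+tv^2\big).$$

*Proof.* Since $v'=-(1-t)\xi+tav$, the mixed terms on the left cancel. What remains is $t((1-t)\xi^2+ta^2v^2)$. □

For a solution $x_*$ of (1), let $\mathcal F$ be the set of its positive components and $\mathcal Z$ the set of its zero components. We call $x_*$ *nondegenerate* if $\partial_jJ(x_*)>0$ for $j\in\mathcal Z$ and $\nabla^2J(x_*)_{\mathcal{FF}}$ is positive definite.

**Theorem 2.1** *Let $x_*$ be nondegenerate. Then the spectral radius $t$ of $\psi'(x_*)$ is less than 1. For every $r\in(\sqrt t,1)$ there is a neighbourhood of $x_*$ such that, once it contains two consecutive iterates, $\|x^{(k)}-x_*\|=O(r^k)$. This holds for arbitrary weights $a_k\in[0,1]$.*

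*Proof.* By (2), a row $j\in\mathcal Z$ of $\psi'(x_*)$ vanishes off the diagonal, and its diagonal entry is $1-\partial_jJ(x_*)\in[0,1)$.

The $\mathcal{FF}$ block is $I-B$, where $B=(X_*\nabla^2J(x_*))_{\mathcal{FF}}$ has nonnegative entries and is similar to a positive definite matrix. For $j\in\mathcal F$,
$$(\nabla^2J(x_*)x_*)_j=\sum_i\frac{A_{ij}b_i(Ax_*)_i}{((Ax_*)_i+bg)^2}\le\sum_i\frac{A_{ij}b_i}{(Ax_*)_i+bg}=1 .$$
Thus $Bx_{*\mathcal F}\le x_{*\mathcal F}$, and the eigenvalues of $B$ lie in $(0,1]$. All eigenvalues $t_i$ of $\psi'(x_*)$ therefore lie in $[0,1)$.

Use eigenvector coordinates on $\mathcal F$ and pixel coordinates on $\mathcal Z$. Let $\xi_i$ and $v_i$ be the coordinates of $x^{(k)}-x_*$ and $x^{(k)}-x^{(k-1)}$, and fix $s\in(t,r^2)$. Assign to coordinate $i$ the form $(1-t_i)\xi_i^2+t_iv_i^2$ if $t_i>0$, and $\xi_i^2+sv_i^2$ if $t_i=0$. The scalar update of Lemma 2.1 multiplies either form by at most $s$. Let $E_{\mathcal F}^2$ and $E_{\mathcal Z}^2$ be the sums of the forms over the two blocks.

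Near $x_*$ the truncation is inactive on $\mathcal F$. On a pixel of $\mathcal Z$ it amounts to replacing $a_k$ by a smaller nonnegative weight. Up to quadratic terms, one iteration therefore gives
$$E_{\mathcal Z}'\le\sqrt s\,E_{\mathcal Z},\qquad E_{\mathcal F}'\le\sqrt s\,E_{\mathcal F}+CE_{\mathcal Z},$$
with $C$ independent of the weight. For large $K$, the norm $E_{\mathcal F}+KE_{\mathcal Z}$ contracts by a factor less than $r$ whenever it is small enough. □

If $x_*>0$ and the data are exact, the same norm and radius work for all nearby objects. Indeed, the contraction is strict, $\psi'(x_*)$ depends continuously on the object, and the quadratic remainders are locally uniform.

We now show that the global statement of [1, Theorem 2.1] is false for BA.

**Theorem 2.2** *On the $4\times4$ grid there are a PSF with invertible $A$ and a level $bg>0$ such that BA, with exact data and started from the flat image, behaves as follows.*

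(i) *For a nonempty open set of objects $x_*>0$, two pixels of $x^{(k)}$ vanish for all $k\ge7$, and no accumulation point is stationary.*

(ii) *For some object $x_*>0$, every prediction $p^{(k)}$ is nonnegative, and yet the iterates have a nonstationary accumulation point.*

*Proof.* For $0<\kappa<1$, blur each image row by the circulant matrix with first row $\frac14(2+\kappa,1-\kappa,\kappa,1-\kappa)$. Its eigenvalues are $1,\frac12,\frac12,\kappa$. Hence $J$ is strictly convex and $x_*$ is its only stationary point. The vectors $s_1=(1,-1,1,-1)$ and $s_2=(1,1,-1,-1)$ have eigenvalues $\kappa$ and $\frac12$.

(i) First let $bg=0$. Let $s\in\{s_1,s_2\}$ have eigenvalue $\lambda$, and suppose that a row of the object is $\ell_*(\mathbf 1+u_*s)$. Substitution in (2) shows that, for $\ell>0$ and $|u|<1$, the map $\psi$ sends the row $\ell(\mathbf 1+us)$ to $\ell_*(\mathbf 1+u's)$, where
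$$u'=u+\frac{\lambda^2(1-u^2)(u_*-u)}{1-\lambda^2u^2}.\tag{3}$$

Take three bright rows $\mathbf 1+\frac12s_1$ and one faint row $\kappa^3(\mathbf 1+\frac45s_2)$, and let $\kappa\to0$. The first step corrects the row means, so $\|g^{(0)}\|$ stays away from zero. For $1\le k\le5$, while the predictions are positive, the bright rows have $u=O(\kappa^2)$. By (3), the bright rows of $g^{(k)}$ equal $(\frac12+o(1))\kappa^2s_1$, and its faint row is $O(\kappa^3)$.

Inductively, $a_2\to0$ and $a_3,\dots,a_6\to1$. The contrasts of the faint row tend to the following values, computed from (3) with $\lambda=\frac12$, $u_*=\frac45$ and rounded to four decimals.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $u$ in $p^{(k)}$ | 0 | 0.2000 | 0.3455 | 0.5518 | 0.7484 | 0.9114 | 1.0560 |
| $u$ in $x^{(k+1)}$ | 0.2000 | 0.3455 | 0.4486 | 0.5985 | 0.7550 | 0.9055 | |

Fix $\kappa$ so small that $p^{(0)},\dots,p^{(5)}$ are positive and $p^{(6)}$ has two negative entries. By continuity, this persists for a small $bg>0$, which we now fix, and for all nearby objects. Since zeros are permanent, (i) follows.

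(ii) Let $U_1$ be the set of positive objects for which some prediction has a negative entry. Let $U_2$ be the set of those for which $x^{(k)}\to x_*$. These sets are disjoint. The first is nonempty by (i), and the second contains the flat objects.

We claim that both are open. If no correction vanishes, every iterate and prediction is continuous at the given object. Otherwise, let $g^{(j)}$ be the first zero correction. Then $a_{j+1}=0$, and all iterates and predictions of index at least $j+1$ equal $x^{(j+1)}$. Moreover, $p^{(0)},\dots,p^{(j+1)}$, $x^{(j+1)}$ and $x^{(j+2)}$ are still continuous at the object.

In both cases a negative prediction survives small perturbations, so $U_1$ is open. For an object in $U_2$, there are two consecutive iterates that are continuous at the object and as close to it as we wish. Theorem 2.1 and the remark after it show that $U_2$ is open.

The positive orthant is connected, so some object lies in neither set. Its iterates are bounded, because $\sum_j\psi_j(y)\le\sum_ib_i$ for $y\ge0$. They therefore have an accumulation point different from $x_*$. □

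By (ii), no safeguard that acts only on predictions with a negative entry can restore global convergence.

## 3. A lower bound for image deblurring

The lower bound does not involve the truncation. We first study the *linear iteration*, obtained from Algorithm BA by omitting step 3 and replacing $\psi$ by $T=I-H$, where $H$ is symmetric and $0\le H\le I$. We denote its iterates, predictions and corrections by $\xi_k$, $\eta_k$ and $g_k=-H\eta_k$. Then
$$\eta_0=\xi_0,\qquad\eta_1=T\xi_0,\qquad\eta_{k+1}=T\big((1+a_{k+1})\eta_k-a_{k+1}\eta_{k-1}\big),\quad k\ge1.\tag{4}$$

### 3.1. Represent the iteration by a random walk

Given weights $a_k\in[0,1]$, put $\gamma_k=1-a_k$ for $k\ge2$, and
$$\Gamma_k=\sum_{j=2}^k\gamma_j,\qquad\pi_k=\prod_{j=2}^k(1-\gamma_j/2)^2 .$$
We call $\Gamma_k$ the *total damping*.

Let $\sigma_1=\pm1$ be a fair random sign. For $k\ge2$, independently, let $\sigma_k=-\sigma_{k-1}$ with probability $\gamma_k/2$, an event called a *flip*, and $\sigma_k=\sigma_{k-1}$ otherwise. Put $S_k=\sigma_1+\dots+\sigma_k$.

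**Lemma 3.1** *On an eigenspace of $H$ with eigenvalue $\sin^2\vartheta$, $0\le\vartheta\le\pi/2$, we have $\eta_k=R_k(\vartheta)\xi_0$, where*
$$R_k(\vartheta)=\cos^k\vartheta\;\mathbb E\cos(\vartheta S_k).$$
*In particular, $|R_k|\le\cos^k\vartheta$ and $|R_k-R_{k-1}|\le2\vartheta$.*

*Proof.* The quantity $Q_k=\mathbb Ee^{i\vartheta S_k}$ is real by symmetry. Put $Y_k=\mathbb E\,\sigma_ke^{i\vartheta S_k}$. The conditional mean of $\sigma_{k+1}$ given the past is $a_{k+1}\sigma_k$, so
$$Q_{k+1}=Q_k\cos\vartheta+ia_{k+1}Y_k\sin\vartheta,\qquad Q_{k-1}=Q_k\cos\vartheta-iY_k\sin\vartheta .$$
Eliminating $Y_k$ gives
$$Q_{k+1}=(1+a_{k+1})Q_k\cos\vartheta-a_{k+1}Q_{k-1},\qquad Q_0=1,\quad Q_1=\cos\vartheta.\tag{5}$$
Hence $Q_k\cos^k\vartheta$ satisfies (4) with $T=\cos^2\vartheta$. The two bounds follow from $|Q_k|\le1$, $|Q_k-Q_{k-1}|\le\vartheta$ and $1-\cos\vartheta\le\vartheta$. □

Let $\rho$ be the spectral measure of $g_0/\|g_0\|$ in the variable $\vartheta$. The ratios $P_k=\|g_k\|^2/\|g_0\|^2$ and the BA weights are then
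$$P_k=\int R_k^2\,d\rho,\qquad a_{k+1}=\max\Big\{0,\min\Big\{1,\frac1{P_{k-1}}\int R_kR_{k-1}\,d\rho\Big\}\Big\}\quad(k\ge1).\tag{6}$$
We use (6) as a recursive definition for any probability measure $\rho$ on $[0,\pi/2]$. If $\rho$ has a density, every $P_k$ is positive, since $R_k$ is analytic and $R_k(0)=1$. By induction, each $a_k$ and $P_k$ is then continuous at $\rho$ under weak convergence.

Let $S'$ be an independent copy of $S$, and let $\Delta_k=S_k-S_k'$. Lemma 3.1 gives
$$P_k=\mathbb EF_k(\Delta_k),\qquad F_k(s)=\int\cos^{2k}\vartheta\,\cos(s\vartheta)\,d\rho(\vartheta).\tag{7}$$

Let $\Lambda_l$ be the number of *reversals* of $\Delta_0,\dots,\Delta_l$, that is, the number of sign changes in its sequence of nonzero increments. The path consists of $1+\Lambda_l$ monotone pieces. Writing $V$ for total variation on $\mathbb R$, we have for every function $\chi$
$$\sum_{k=1}^l|\chi(\Delta_k)-\chi(\Delta_{k-1})|\le(1+\Lambda_l)V(\chi).\tag{8}$$

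**Lemma 3.2** *We have $\mathbb E\Lambda_l\le\Gamma_l$ and*
$$\mathbb E\Lambda_l\le\frac{\Gamma_l-1+\pi_l}4+\frac{\Gamma_l+2}4\sum_{j=2}^l\gamma_j^2 .$$

*Proof.* Let $\mathcal N$ count the flips of both walks up to time $l$. Then $\Lambda_l\le\mathcal N$, $\mathbb E\mathcal N=\Gamma_l$ and $\Pr(\mathcal N=0)=\pi_l$. This proves the first bound. Outcomes in which both walks flip at some common step contribute at most $\sum_j(\gamma_j/2)^2(2+\Gamma_l)$ to $\mathbb E\Lambda_l$.

For the other outcomes, condition on the flip times. The choices of which walk flips are independent and fair. The process $\Delta$ moves when the two walks have opposite directions and rests otherwise, and each flip switches between these states. Each period of motion has a fair direction, independent of the earlier ones.

With probability $\frac12$ the process starts in motion and has $\lfloor\mathcal N/2\rfloor+1$ periods of motion. Otherwise it has $\lceil\mathcal N/2\rceil$. The conditional mean of $\Lambda_l$ is therefore
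$$\tfrac14\lfloor\mathcal N/2\rfloor+\tfrac14(\lceil\mathcal N/2\rceil-1)_+=\tfrac14(\mathcal N-1)_+ .$$
Finally, $\mathbb E(\mathcal N-1)_+=\Gamma_l-1+\pi_l$. □

### 3.2. Choose the spectrum

We want the functions $F_k$ to stay close to a dilate of $G(s)=e^{-s^2}$, while the eigenvalues remain comparable to $1/n$.

**Lemma 3.3** *For every $\delta\in(0,\frac12]$ there is $c_\delta>0$ with the following property. For every $n\ge1$ there are $\omega>0$ and a probability measure $\rho$, with a density supported in $[c_\delta/\sqrt n,\ \delta/\sqrt n]$, such that*
$$V\big(F_0-G(\omega\,\cdot)\big)\le\delta,\qquad\sup|F_k-F_{k-1}|\le V(F_k-F_{k-1})\le\delta/n\quad(k\ge1).$$

*Proof.* We have $G(s)=\int_0^\infty f(r)\cos(rs)\,dr$ with $f(r)=\pi^{-1/2}e^{-r^2/4}$. Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Let $f_K$ be the function $f(r)\chi(r/K)(1-\chi(Kr))$, normalized to have mass one on $(0,\infty)$. Its cosine transform $G_K$ is a Schwartz function. The Cauchy–Schwarz inequality and Plancherel's theorem give
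$$V(G_K-G)=\|G_K'-G'\|_{L^1}\le C\|r(f_K-f)\|_{H^1(\mathbb R)} .$$
The right side tends to zero as $K\to\infty$. At infinity this follows from the decay of $f$. Near zero, $rf(r)\chi(Kr)$ and its derivative are uniformly bounded and supported in $|r|\le2/K$. Fix $K$ with $V(G_K-G)\le\delta$.

Put $\omega=\omega_0/\sqrt n$, and let $\rho$ be the image of $f_K(r)\,dr$, $r>0$, under $\vartheta=\omega r$. Then $F_0=G_K(\omega\,\cdot)$, and
$$F_k(s)-F_{k-1}(s)=\tfrac14\big(F_{k-1}(s+2)-2F_{k-1}(s)+F_{k-1}(s-2)\big).$$
Thus each $F_k$ is an average of translates of $F_0$, and $F_k-F_{k-1}$ is an average of translates of $F_0''$. The latter difference vanishes at infinity and has variation at most $\omega^2V(G_K'')$. Choose $\omega_0$ so that $2K\omega_0\le\delta$ and $\omega_0^2V(G_K'')\le\delta$, and set $c_\delta=\omega_0/K$. □

### 3.3. Bound the total damping

Up to small errors, the BA rule damps only while $P_k$ decreases. But $P_k$ stays large as long as the total damping is small. Sustained damping would therefore require $P_k$ to rise again, which requires reversals of $\Delta$. The next lemma shows that there are too few of them.

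**Lemma 3.4** *If $\delta$ is a sufficiently small absolute constant, then for every $n\ge1$ the measure of Lemma 3.3 gives $\Gamma_n<1$ and $P_k>\frac15$ for $0\le k\le n$.*

*Proof.* Let $l$ be the first index in $\{1,\dots,n\}$ with $\Gamma_l\ge1$, or $l=n$ if there is none. Then $\Gamma_l<2$. Below, $k\le l$, and all implied constants are absolute.

*Step 1: comparison with the Gaussian.* Put $Z_k=\mathbb EG(\omega\Delta_k)$. By (7),
$$P_k-Z_k=\mathbb E\big(F_0-G(\omega\,\cdot)\big)(\Delta_k)+\sum_{j=1}^l\mathbb 1_{\{j\le k\}}\,\mathbb E(F_j-F_{j-1})(\Delta_k).$$
Apply (8), Lemma 3.3 and the bound $\mathbb E\Lambda_l<2$. As a sequence in $k$, the first term has variation at most $3\delta$. Each term of the sum has variation at most $4\delta/n$, including its jump at $k=j$. Since $P_0=Z_0=1$,
$$|P_k-Z_k|\le\sum_{j=1}^l|(P_j-Z_j)-(P_{j-1}-Z_{j-1})|\le7\delta.\tag{9}$$

*Step 2: the feedback law.* With probability $\pi_k/2$ the walks start in the same direction and do not flip up to time $k$. Since $1-\gamma/2\ge2^{-\gamma}$ on $[0,1]$, we get $Z_k\ge\pi_k/2\ge4^{-\Gamma_k}/2\ge1/32$. Hence $P_k\ge1/40$ for small $\delta$.

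By Lemma 3.1, $r_k=\int(R_k-R_{k-1})^2d\rho\le4\delta^2/n$. The quotient in (6) differs from 1 by at most $(r_k/P_{k-1})^{1/2}=O(\delta)$, so it is positive. Using $2\int R_kR_{k-1}\,d\rho=P_k+P_{k-1}-r_k$, we obtain
$$\gamma_{k+1}=O(\delta),\qquad2P_{k-1}\gamma_{k+1}=(P_{k-1}-P_k+r_k)_+\qquad(1\le k\le l).\tag{10}$$
In particular, $P_k\ge(1-2\gamma_{k+1})P_{k-1}$ and $\sum_{j\le l+1}\gamma_j^2=O(\delta)$. Therefore
$$P_k\ge e^{-2\Gamma_k}-O(\delta),\qquad\pi_k=e^{-\Gamma_k}+O(\delta).\tag{11}$$

*Step 3: a second lower bound for $P_k$.* With probability $\pi_j/2$ the walks start in opposite directions and do not flip up to time $j$. Thus $1-Z_j\ge\frac12\pi_j(1-G(2\omega j))$. By (9), (11) and $G\ge0$,
$$G(2\omega j)\ge(1-4\sinh\Gamma_j)_+-O(\delta),\qquad j\le l.$$

For $2\le j\le k$, consider the event that the walks start in opposite directions and that the only flip up to time $k$ occurs at step $j$. Its probability is at least $\pi_k\gamma_j/2$, and on it $|\Delta_k|=2(j-1)$. These events are disjoint from each other and from the event used in Step 2. Hence
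$$Z_k\ge\frac{\pi_k}2\Big(1+\sum_{j=2}^k\gamma_j(1-4\sinh\Gamma_j)_+\Big)-O(\delta).$$
The sum is a Riemann sum of mesh $O(\delta)$, and
$$\int_0^{1/4}(1-4\sinh u)\,du=\tfrac{17}4-4\cosh\tfrac14>0.12 .$$
With $q=0.56$, it follows that $P_k\ge qe^{-\Gamma_k}-O(\delta)$ when $\Gamma_k\ge\frac14$. When $\Gamma_k<\frac14$, (11) is stronger. In all cases,
$$P_k\ge\Phi(\Gamma_k)-O(\delta),\qquad\Phi(u)=\max\{e^{-2u},qe^{-u}\}.\tag{12}$$

*Step 4: the balance of increases and decreases.* Suppose that $\Gamma_l\ge1$, so that $\Gamma_l=1+O(\delta)$. Put
$$W^-=\sum_{k=1}^l(P_{k-1}-P_k)_+,\qquad W^+=\sum_{k=1}^l(P_k-P_{k-1})_+ .$$
Since $\Phi$ is decreasing, (10) and (12) give
$$W^-\ge\sum_{k=1}^l2P_{k-1}\gamma_{k+1}-4\delta^2\ge2\int_0^1\Phi(u)\,du-O(\delta)=1+q^2-\frac{2q}e-O(\delta).$$

On the first monotone piece of $\Delta$, which starts at zero, $G(\omega\Delta_k)$ does not increase. On each later piece its increases total at most 1, because $G$ is unimodal with values in $[0,1]$. By (9), (11) and Lemma 3.2,
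$$W^+\le\mathbb E\Lambda_l+7\delta\le\frac1{4e}+O(\delta).$$
Together with (12), this yields
$$W^-=1-P_l+W^+\le1-\frac qe+\frac1{4e}+O(\delta).$$
The two bounds on $W^-$ imply $q^2\le(q+\frac14)/e+O(\delta)$. This is false for small $\delta$, since $q^2=0.3136$ and $(q+\frac14)/e<0.3$.

Hence $l=n$ and $\Gamma_n<1$. Finally, (12) gives $P_k\ge q/e-O(\delta)>\frac15$, because $q/e>0.205$. □

### 3.4. Return to the Poisson problem

Fix $\delta$ as in Lemma 3.4, and define the absolute constant $c_0=c_\delta^2/20$.

**Theorem 3.1** *Let $h$ be a PSF, let $bg\ge0$, and let $n\ge1$ satisfy $n\mu(h)\le c_0$. Put $\ell=1+bg$. On every sufficiently large grid there is a vector $w\ne0$ with $\mathbf 1^Tw=0$ such that the following holds for all sufficiently small $\varepsilon>0$.*

*Apply BA to the exact data of the positive object $x_*=\ell\mathbf 1-\varepsilon w$, starting from the flat image $x^{(0)}=\ell\mathbf 1$. Then, for $0\le k\le n$, the prediction $p^{(k)}$ is positive and*
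$$\|g^{(k)}\|>\tfrac25\|g^{(0)}\|,\qquad\|x^{(k)}-x_*\|>c_0\|x^{(0)}-x_*\|,\qquad J(x^{(k)})>\frac{c_0^3}n\,\mathrm{KL}(x_*,x^{(0)}).$$

*Proof.* Put
$$H=\frac{\ell}{\ell+bg}A^TA,\qquad I_n=\Big[\frac{4c_0}n,\frac1{2n}\Big].$$
The factor $\ell/(\ell+bg)$ lies in $(\frac12,1]$, and the continuous function $|\hat h|^2$ takes every value in $[\mu(h),1]$. So the eigenvalues of $H$ become dense in $I_n$ as $m\to\infty$.

On the support of the measure $\rho$ of Lemma 3.3, we have $\sin^2\vartheta\in[5c_0/n,1/(4n)]$, which is interior to $I_n$. Moving each point to the nearest eigenvalue gives measures $\rho_m$ that converge weakly to $\rho$. By Lemma 3.4 and the continuity noted after (6), for large $m$ the measure $\rho_m$ also gives $P_k>\frac15$ for $k\le n$.

Let $\mathcal E$ be the spectral subspace of $H$ for $I_n$. It is orthogonal to $\mathbf 1$, whose eigenvalue exceeds $\frac12$. Choose $w\in\mathcal E$ so that $Hw$ is a unit vector with spectral measure $\rho_m$. The linear iteration from $\xi_0=w$ then satisfies $\|g_k\|>0.44\|g_0\|$ for $k\le n$. Since $H\xi_k=-Tg_{k-1}$ and $T\ge\frac12I$ on $\mathcal E$,
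$$\|\xi_k\|\ge2n\|H\xi_k\|\ge n\|g_{k-1}\|>0.44\,n\|Hw\|>c_0\|w\|,\qquad1\le k\le n.\tag{13}$$
The bound $\|\xi_k\|>c_0\|w\|$ is trivial for $k=0$.

Uniformly for bounded $\xi$, as $\varepsilon\to0$,
$$\begin{aligned}\nabla J(x_*+\varepsilon\xi)&=\frac\varepsilon\ell H\xi+O(\varepsilon^2),&\qquad\nabla^2J(x_*+\varepsilon\xi)&=\frac1\ell H+O(\varepsilon),\\\psi(x_*+\varepsilon\xi)&=x_*+\varepsilon T\xi+O(\varepsilon^2),&J(x_*+\varepsilon\xi)&=\frac{\varepsilon^2}{2\ell}\xi^TH\xi+O(\varepsilon^3).\end{aligned}\tag{14}$$
The weights are unchanged when all corrections are rescaled, and $g_0,\dots,g_n$ are nonzero. Induction on $k\le n$ therefore shows that the predictions are positive for small $\varepsilon$, that the weights converge to those of the linear iteration, and that
$$\varepsilon^{-1}(x^{(k)}-x_*)\to\xi_k,\qquad\varepsilon^{-1}g^{(k)}\to g_k .$$
This proves the first two inequalities. Since $\mathrm{KL}(x_*,x^{(0)})=\varepsilon^2\|w\|^2/(2\ell)+O(\varepsilon^3)$, we also have
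$$\frac{J(x^{(k)})}{\mathrm{KL}(x_*,x^{(0)})}\to\frac{\xi_k^TH\xi_k}{\|w\|^2}\ge\frac{4c_0^3}n,$$
which proves the third. □

If $\hat h$ has a zero, as for a box blur, the theorem applies to every $n$. Otherwise it gives a lower bound proportional to the condition number $1/\mu(h)$. The inequalities are strict and involve finitely many iterates, so they persist under sufficiently small perturbations of the object and the data.

## 4. Comparisons with other methods

### 4.1. The order of the lower bound

For $bg=0$ and exact data, EM satisfies $J(x^{(k)})\le\mathrm{KL}(x_*,x^{(k)})-\mathrm{KL}(x_*,x^{(k+1)})$ when started from the flat image [16]. Since EM decreases $J$, it follows that $J(x^{(n)})\le\mathrm{KL}(x_*,x^{(0)})/n$. By Theorem 3.1, BA cannot improve this guarantee by more than a constant factor.

For the linear iteration we obtain the exact order under every Hölder source condition.

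**Corollary 4.1** *Let $\nu>0$ and $n\ge1$. Let $e_n$ be the supremum of $\|\xi_n\|$ for the linear BA iteration, taken over all dimensions, all symmetric $0\le H\le I$ and all $\xi_0=H^\nu z$ with $\|z\|\le1$. Then*
$$c_0(4c_0)^\nu\,n^{-\nu}\le e_n\le(2\nu)^\nu\,n^{-\nu}.$$

*Proof.* Since $\xi_n=T\eta_{n-1}$, Lemma 3.1 gives
$$\|\xi_n\|\le\|T^{(n+1)/2}\xi_0\|\tag{15}$$
for arbitrary weights in $[0,1]$ with $a_0=a_1=0$. The upper bound follows from $\lambda^\nu e^{-n\lambda/2}\le(2\nu/n)^\nu$. For the lower bound, take a PSF with $\mu(h)=0$, restrict $H$ to $\mathcal E$, and combine (13) with $\|H^{-\nu}w\|\le(n/4c_0)^\nu\|w\|$. □

The order $n^{-\nu}$ is that of the unaccelerated Landweber iteration. In contrast, the prescribed weights $a_k=(k-1)/(k+r)$ with $r\ge4\nu-1$ give $O(n^{-2\nu})$ [9].

### 4.2. Separation from SGP

We recall the version of SGP recommended in [1]. The diagonal matrix $D_k$ has the entries of $x^{(k)}$ clipped to $[1/L,L]$. The direction $d^{(k)}$ joins $x^{(k)}$ to the projection of $x^{(k)}-\alpha_kD_k\nabla J(x^{(k)})$ on the feasible set, in the norm induced by $D_k^{-1}$. Then $x^{(k+1)}=x^{(k)}+\lambda_kd^{(k)}$, where $\lambda_k$ is the first of $1,\theta,\theta^2,\dots$ such that
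$$J(x^{(k)}+\lambda_kd^{(k)})\le\max_{0\le j\le\min(k,M-1)}J(x^{(k-j)})+\beta\lambda_k\nabla J(x^{(k)})^Td^{(k)}.\tag{16}$$
Here $\beta,\theta\in(0,1)$ and $M\ge1$.

The initial steplength $\alpha_0\in[\alpha_{min},\alpha_{max}]$ is arbitrary. For $k\ge1$, let $s$ and $z$ be the last differences of iterates and of gradients. The scaled Barzilai–Borwein values [17, 1] are
$$\alpha_k^{(1)}=\frac{s^TD_k^{-2}s}{s^TD_k^{-1}z},\qquad\alpha_k^{(2)}=\frac{s^TD_kz}{z^TD_k^2z}.$$
They are clipped to $[\alpha_{min},\alpha_{max}]$, or replaced by $\alpha_{max}$ if the corresponding mixed product is not positive. Algorithm SS of [1] selects either $\alpha_k^{(1)}$ or some $\alpha_j^{(2)}$ with $1\le j\le k$. We use no other property of it.

**Theorem 4.1** *Consider the problems of Theorem 3.1, and fix $0<\tau\le c_0$ and the parameters of SGP. For all sufficiently small $\varepsilon$, the first index $k$ with $\|x^{(k)}-x_*\|\le\tau\|x^{(0)}-x_*\|$ satisfies:*

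(i) *$n<k\le Cn\log(2/\tau)$ for BA, and $k\le Cn\log(2/\tau)$ for EM;*

(ii) *$k\le C\sqrt n/\tau$ if the BA weights are replaced by $a_j=(j-1)/(j+1)$ for $j\ge1$;*

(iii) *$k\le C'\log(2/\tau)$ for SGP, with or without the flux constraint, provided that $L\ge1+bg$ and $\alpha_{min}\le2n\le\alpha_{max}$.*

*The constant $C$ is absolute, and $C'$ depends only on $\beta$, $\theta$ and $M$.*

*Proof.* The lower bound in (i) is Theorem 3.1. For each upper bound, suppose that the tolerance is missed at all indices $k\le K$ along a sequence $\varepsilon\to0$. Pass to a subsequence on which the weights, or the parameters $\alpha_k$ and $\lambda_k$, converge for $k\le K$. We bound $K$ by examining the limit iteration.

(i), (ii) By (14), the rescaled errors converge to a linear iteration in $\mathcal E$ with weights in $[0,1]$, and $\|\xi_K\|\ge\tau\|w\|$. Inequality (15) gives $\tau\le e^{-2c_0K/n}$, which proves (i). For the weights in (ii), the solution of (5) is $Q_k=\sin((k+1)\vartheta)/((k+1)\sin\vartheta)$. Hence $\tau\le K^{-1}(n/4c_0)^{1/2}$, which proves (ii).

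(iii) We use the same symbols for the limits of $\alpha_k$ and $\lambda_k$, and put $t_k=\lambda_k\alpha_k$. Induction with (14) gives $D_k\to\ell I$ and
$$\varepsilon^{-1}(x^{(k)}-x_*)\to\xi_k\in\mathcal E,\qquad\varepsilon^{-1}d^{(k)}\to-\alpha_kH\xi_k,\qquad\xi_{k+1}=(I-t_kH)\xi_k .$$
Indeed, the nonnegativity constraints are inactive, and enforcing the flux constraint changes the direction by $o(\varepsilon)$ because $\mathbf 1^TH\xi_k=0$. By assumption, $\|\xi_k\|\ge\tau\|w\|>0$ for $k\le K$.

If a trial value $\lambda$ fails (16), Taylor's formula gives
$$\lambda\,d^{(k)T}\nabla^2J(\tilde x)\,d^{(k)}>2(1-\beta)|\nabla J(x^{(k)})^Td^{(k)}|$$
at an intermediate point $\tilde x$. Since $H\le I/(2n)$ on $\mathcal E$, this becomes $\lambda\alpha_k\ge4(1-\beta)n$ in the limit. Thus $t_k\ge\min\{\alpha_k,4\theta(1-\beta)n\}>0$.

For $k\ge1$, the vector $u=\xi_k-\xi_{k-1}\in\mathcal E$ is therefore nonzero. The mixed products are positive for small $\varepsilon$, and the two Barzilai–Borwein quotients converge to $\|u\|^2/u^THu$ and $u^THu/\|Hu\|^2$. Both limits lie in $[2n,n/(4c_0)]$, and clipping keeps them there. Consequently,
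$$c_1n\le t_k\le\frac n{4c_0}\quad(k\ge1),\qquad c_1=\min\{2,4\theta(1-\beta)\}.$$

Put $J_k=\frac12\xi_k^TH\xi_k$. The limit of (16) is
$$J_{k+1}\le\max_{0\le j\le\min(k,M-1)}J_{k-j}-\beta t_k\|H\xi_k\|^2,$$
so in particular $J_1\le J_0$. For $k\ge1$, the bounds on $t_k$ give $t_k\|H\xi_k\|^2\ge8c_0c_1J_k$ and $J_{k+1}\le c_0^{-2}J_k$. As in Dai's analysis of nonmonotone line searches [18], we combine these to obtain
$$(1+8\beta c_0^3c_1)J_{k+1}\le\max_{0\le j\le\min(k,M-1)}J_{k-j}.$$
By induction, $J_K\le(1+8\beta c_0^3c_1)^{-(K-1)/M}J_0$. On the other hand, $J_K/J_0\ge8c_0\tau^2$. This bounds $K$ as claimed. □

## 5. Conclusions

The Biggs–Andrews method converges locally at nondegenerate solutions, but it does not share the global convergence of SGP. Nor does its observed square-root speed-up hold in general. On the problems constructed here its total damping stays below 1 for $n$ iterations, and it gains only a constant factor over EM. With sufficiently wide parameter bounds, SGP achieves a fixed error reduction on the same problems in a number of iterations independent of $n$.

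The lower bound is a worst-case statement. The constant $c_0$ is small and has not been estimated, and the objects have low contrast and depend on $n$. The result is therefore compatible with the good behaviour of BA on the astronomical images of [1]. It remains open to identify a class of images on which BA provably accelerates, and to decide whether a safeguard that keeps the predictions away from zero gives global convergence.

## References

[1] Bonettini S, Zanella R and Zanni L 2009 A scaled gradient projection method for constrained image deblurring *Inverse Problems* **25** 015002

[2] Richardson W H 1972 Bayesian-based iterative method of image restoration *J. Opt. Soc. Amer.* **62** 55–59

[3] Lucy L B 1974 An iterative technique for the rectification of observed distributions *Astronom. J.* **79** 745–754

[4] Shepp L A and Vardi Y 1982 Maximum likelihood reconstruction for emission tomography *IEEE Trans. Med. Imaging* **1** 113–122

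[5] Bonettini S and Prato M 2015 New convergence results for the scaled gradient projection method *Inverse Problems* **31** 095008

[6] Biggs D S C and Andrews M 1997 Acceleration of iterative image restoration algorithms *Appl. Opt.* **36** 1766–1775

[7] Nesterov Y 1983 A method of solving a convex programming problem with convergence rate $O(1/k^2)$ *Soviet Math. Dokl.* **27** 372–376

[8] Neubauer A 2017 On Nesterov acceleration for Landweber iteration of linear ill-posed problems *J. Inverse Ill-Posed Probl.* **25** 381–390

[9] Kindermann S 2021 Optimal-order convergence of Nesterov acceleration for linear ill-posed problems *Inverse Problems* **37** 065002

[10] Mitchell D, Ye N and De Sterck H 2020 Nesterov acceleration of alternating least squares for canonical tensor decomposition: momentum step size selection and restart mechanisms *Numer. Linear Algebra Appl.* **27** e2297

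[11] Goujaud B, Taylor A and Dieuleveut A 2023 Provable non-accelerations of the heavy-ball method, arXiv:2307.11291

[12] Ma J and Zhang J 2026 A lower bound for the heavy-ball method on smooth convex functions, arXiv:2609.08656

[13] Goldstein S 1951 On diffusion by discontinuous movements, and on the telegraph equation *Quart. J. Mech. Appl. Math.* **4** 129–156

[14] Kac M 1974 A stochastic model related to the telegrapher's equation *Rocky Mountain J. Math.* **4** 497–509

[15] Liang J, Fadili J and Peyré G 2017 Activity identification and local linear convergence of forward–backward-type methods *SIAM J. Optim.* **27** 408–437

[16] Csiszár I and Tusnády G 1984 Information geometry and alternating minimization procedures *Statist. Decisions* Suppl. **1** 205–237

[17] Barzilai J and Borwein J M 1988 Two-point step size gradient methods *IMA J. Numer. Anal.* **8** 141–148

[18] Dai Y H 2002 On the nonmonotone line search *J. Optim. Theory Appl.* **112** 315–330
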